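# Exact Discrete Sampling from Bandit Feedback at Almost Optimal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A discrete distribution with many factors can be sampled by treating its parameters as the means of bandit arms. We study how many pulls one exact sample requires, for an arbitrary finite state space, an arbitrary base measure and $d$ binary features. A change of measure shows that the pulls of any exact sampler form a diagonal sub-Gaussian variance proxy for the features. We prove a converse: for every model, the minimax number of pulls equals the cost of the cheapest such proxy at the worst parameter, up to a factor $d^{o(1)}$. The factor does not depend on the number of states or on the noise level. Our sampler also adapts to the instance, paying only for the parameters near the true one, and we show that this neighbourhood cannot be reduced to a point. The upper bound extends to finite reward populations. For chain-structured random fields it is polynomially smaller than the cost of any fixed allocation of the data.

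## 1. Introduction

In Gibbs sampling and related inference methods, most of the cost of a discrete draw can lie in evaluating the factors that define its distribution. This paper asks how much of that evaluation is necessary.

Let $\mathcal X$ be a finite set, let $f_0>0$ be a known function on it, and let $\phi:\mathcal X\to\{0,1\}^d$ be known features. We consider distributions
$$
p(x)\propto f_0(x)\prod_{n=1}^N f_n(x),\qquad \log f_n(x)=\sum_{i=1}^d l_{i,n}\,\phi_i(x), \tag{1}
$$
where each $l_{i,n}$ is unknown until it is read. The features $\phi_i(x)=\mathbb 1[x=i]$ give a single categorical variable. Indicators of clique configurations give any discrete graphical model, and indicators of edges give distributions over trees, paths and matchings. In the last two cases $|\mathcal X|$ can be exponentially large.

Chen and Ghahramani (2016) introduced the bandit view of the categorical case. They add Gumbel noise to the log-probabilities and search for the best arm, which gives an approximate sample. They left aside problems in which $N$ and the state space are both large. Later work removed the bias with Bernoulli factories (Dughmi et al., 2017) or auxiliary variables (Zhang and De Sa, 2019). Those guarantees depend on the number of states or on the range of the energy. They do not identify the number of evaluations that a given model needs.

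In this paper we determine that number for every model of the form (1), up to a factor $d^{o(1)}$. The answer is a concentration parameter of the target. Call $S\in[0,\infty)^d$ a *proxy* for $p$ if
$$
\log \mathbb E_p\, e^{\langle v,\ \phi(X)-\mathbb E_p\phi(X)\rangle}\le \tfrac12\sum_i S_iv_i^2\quad\text{for all }v\in\mathbb R^d .
$$
An exact sampler has to measure the arms with precisions that form a proxy. Our main result is that this condition is also almost sufficient. The difficulty is that the cheapest proxy depends on the unknown parameters, and the budget is in general far too small to learn $p$.

We count reward evaluations only. As usual in query complexity, computation with the known model is unrestricted.

Sec. 2 states the problem and the main theorem, and Sec. 3 describes the algorithm. Sec. 4 reviews related work, Sec. 5 works out examples, and Sec. 6 discusses what remains open. The proofs are in Appx. A.

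## 2. Exact Discrete Sampling

### 2.1 Discrete Sampling with Bandit Feedback

With $\theta_i=\sum_n l_{i,n}$, the distribution in Eq. 1 is
$$
p_\theta(x)\propto f_0(x)\,e^{\langle\theta,\phi(x)\rangle}.
$$
For a uniformly random $n$, the value $Nl_{i,n}$ is a reward with mean $\theta_i$. We first take the rewards to be normal. Sec. 3.5 removes this assumption.

Thus $\theta\in\mathbb R^d$ is unknown, and a pull of arm $i$ returns an independent $\mathcal N(\theta_i,\sigma_i^2)$ variable, where $\sigma_i\ge1$ is known. We assume that $d\geq 3$ and that no feature is constant. A *sampler* pulls arms adaptively, stops almost surely, and returns a state. Its output law is denoted by $\hat p_\theta$, and its expected number of pulls of arm $i$ by $n_i(\theta)$. It is *exact* if $\hat p_\theta=p_\theta$ for every $\theta$.

The Gumbel-Max reduction is not suited to this problem. For two arms the perturbed gap $\Delta$ has a positive density at zero. Finding the better arm with fixed confidence takes $\Omega(\Delta^{-2})$ pulls, and $\mathbb E\Delta^{-2}=\infty$.

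### 2.2 The Cost of Sampling as a Variance Proxy

Define
$$
\mathcal C(\theta)=\inf\Big\{\sum_i\sigma_i^2S_i:\ S\text{ is a proxy for }p_\theta\Big\},\qquad \mathcal C^*=\sup_\theta\mathcal C(\theta).
$$
Both are finite, since $S_i=d/4$ is always a proxy by Hoeffding's lemma. The standard change of measure gives a lower bound (Appx. A.1).

**Proposition 1.** *For every exact sampler and every $\theta$, $\sum_i n_i(\theta)\ge\mathcal C(\theta)$.*

Our main result is the converse, with the proof in Appx. A.5.

**Theorem 2.** *There is an absolute constant $c_0$ such that the following holds with*
$$\Lambda_d=\exp\big(c_0\sqrt{\log d\,\log\log d}\big)=d^{o(1)}.$$
*For every model $(\mathcal X,f_0,\phi)$ and every $\rho\in(0,1]$, Alg. 1 is exact, and at every $\theta$ it satisfies*
$$
\sum_i n_i(\theta)\le\Lambda_d\Big(\sup_{\|h-\theta\|_\infty\le\rho}\mathcal C(h)+\rho^{-2}\sum_i\sigma_i^2\Big). \tag{2}
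$$
*Moreover,*
$$
\mathcal C^*\ \le\ \inf_{\text{exact samplers}}\ \sup_\theta\sum_i n_i(\theta)\ \le\ \Lambda_d\,\mathcal C^*. \tag{3}
$$

By Prop. 1, every exact sampler pays at least the supremum in Eq. 2 in its worst case over the same neighbourhood. Hence one algorithm is almost minimax around every parameter at once, apart from the cost of measuring each arm to accuracy $\rho$. Prop. 8 shows that the supremum cannot be replaced by $\mathcal C(\theta)$.

## 3. An Algorithm for Exact Sampling with Adaptive Allocation

The algorithm is a rejection sampler in the parameter space. It is exact for any allocation of pulls, and the allocation affects only the acceptance probability. We first describe the rejection step and its proposal, and then show how to learn a good allocation.

### 3.1 Notations

Products, ratios, minima ($\wedge$) and inequalities of vectors are taken coordinatewise. We write $|v|_S^2=\sum_iS_iv_i^2$, so that $|\cdot|_{1/S}$ is the dual norm. Put $z(x)=\phi(x)-\frac12\mathbf 1$ and
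$$
\psi(h)=\log\sum_x f_0(x)e^{\langle h,z(x)\rangle},\qquad D_h(v)=\psi(h+v)-\psi(h)-\langle\nabla\psi(h),v\rangle .
$$
The function $\psi$ is convex and $|\partial_i\psi|\le\frac12$. Also $D_h(v)=\mathrm{KL}(p_h\|p_{h+v})$, and $S$ is a proxy for $p_h$ exactly when $D_h\le\frac12|\cdot|_S^2$.

A function $\varphi$ is *$S$-smooth* if both $\varphi$ and $\frac12|\cdot|_S^2-\varphi$ are convex. It is then differentiable, with $|\nabla\varphi(y)-\nabla\varphi(y')|_{1/S}\le|y-y'|_S$.

We denote by $G(\varphi;h,T)$ the *tilted Gaussian* with density proportional to $\exp(\varphi(y)-\frac12|y-h|_T^2)$. Since $z_i(x)^2=\frac14$ for every $x$, a Gaussian integral gives
$$
Y\sim G(\psi;h,T)\quad\Longrightarrow\quad \mathbb E\,p_Y=p_h\quad\text{and}\quad \mathbb E\,\nabla\psi(Y)=\nabla\psi(h). \tag{4}
$$

The parameters of the algorithm are
$$
M=400\log^2d,\qquad J=\Big\lceil\sqrt{\log d/\log M}\,\Big\rceil,\qquad K=4M^J .
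$$
They satisfy $(4/K)^J\le1/d$ and $K\ge 4M\geq 1600$.

### 3.2 Rejection with a Smooth Envelope

By Eq. 4 it is enough to draw from $G(\psi;\theta,T)$. That distribution may have many modes, so we propose from an envelope. For $S\ge\mathbf 1$ let
$$
\psi_S(h)=\sup_V\ \mathbb E\big[\psi(h+V)-\tfrac12|V|_S^2\big], \tag{5}
$$
where $V$ ranges over finitely supported random vectors with mean zero. Define
$$
g_S=\psi_S-\psi,\qquad r_S=\sqrt{2g_S},\qquad Q_S=G(\psi_S;\theta,KS),\qquad \Gamma(S)^2=\mathbb E_{Q_S}\,r_S^2 .
$$
The gap $g_S(h)$ vanishes when $S$ is a proxy for $p_h$. Thus $\Gamma(S)$ measures how far $S$ is from being a proxy at a typical proposal. The next proposition is proved in Appx. A.2.

**Proposition 3.** *Let $S\ge\mathbf 1$.*

*(a) $\psi_S$ is $S$-smooth, $|\partial_i\psi_S|\le\frac12$, and $0\le g_S\le d/8$.*

*(b) $|\nabla g_S|_{1/S}\le r_S$, the function $r_S$ is 1-Lipschitz for $|\cdot|_S$, and $D_h(v)\le\frac12(r_S(h)+|v|_S)^2$.*

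*(c) Draw $Y\sim Q_S$, accept it with probability $e^{-g_S(Y)}$, and draw $X\sim p_Y$. Given acceptance, $X\sim p_\theta$. The acceptance probability is at least $e^{-\Gamma(S)^2/2}$.*

### 3.3 Drawing a Tilted Gaussian with an Unknown Mean

The proposal $Q_S$ depends on $\theta$, but it can be simulated exactly from the rewards.

**Proposition 4.** *Let $T\ge\mathbf 1$, and let $\varphi$ be a known $(T/K)$-smooth function with $|\partial_i\varphi|\le\frac12$. An exact draw from $G(\varphi;\theta,T)$ can be made with $O(2^J\sigma_i^2T_i)$ expected pulls of each arm $i$.*

The idea is to weight one observation by $e^{\varphi}$ and an independent one by $e^{-\varphi}$. Their difference carries no information about $\theta$, so only their sum has to be generated from rewards. The sum is again a tilted Gaussian, and its tilt is much flatter. After $J$ such steps a rejection rule applies. Details are given in Appx. A.3.

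### 3.4 Learning the Allocation

Let $A(h)$ be a cheapest proxy for $p_h$ in $[1,d]^d$. (The next proposition holds for any measurable choice of proxies in this cube.) We cannot simply evaluate $A$ at an estimate of $\theta$, because $A$ may vary greatly within the estimation error. We average it over a wider distribution.

Given $S\geq \mathbf 1$ and a precision $R\ge MKS$, define $U$ by $1/U=1/(KS)-1/R$. Then $KS\le U\le2KS$. With $\xi\sim\mathcal N(0,\mathrm{diag}(1/U))$, put
$$
\Psi_{S,R}(h)=\log\mathbb E\,e^{\psi_S(h+\xi)},\qquad B_{S,R}(h)=\mathbb E_{Y\sim G(\psi_S;h,U)}\big[A(Y)\wedge S\big]. \tag{6}
$$
Neither function depends on $\theta$.

**Proposition 5.** *The function $\Psi_{S,R}$ is $2S$-smooth and $|\partial_i\Psi_{S,R}|\le\frac12$. Take $R=MKS$, draw $H\sim G(\Psi_{S,R};\theta,R)$, and set $S'=MS+160K\,B_{S,R}(H)$. Then*
$$
\mathbb E\,B_{S,R}(H)=\mathbb E_{Q_S}[A\wedge S]\qquad\text{and}\qquad \mathbb E\,\Gamma(S')\le\frac{2}{\sqrt K}\,\Gamma(S)+1 .
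$$

This is the central step, and it is proved in Appx. A.4. One round multiplies the old allocation by $M$ and adds $O(K)$ times an average proxy. In return it divides $\Gamma^2$ by about $K$. The large factor $K$ is paid additively and gained multiplicatively, so $J$ rounds bring $\Gamma$ from $\sqrt d$ down to a constant.

> **Algorithm 1: Exact Sampling with Adaptive Allocation**
>
> **Input:** the model, the noise levels $\sigma_i$, a radius $\rho\in(0,1]$.
>
> 1. Set $S\leftarrow\rho^{-2}\mathbf 1$.
> 2. Repeat $J$ times:
>    - set $R\leftarrow MKS$ and draw $H\sim G(\Psi_{S,R};\theta,R)$ by Prop. 4;
>    - set $S\leftarrow MS+160K\,B_{S,R}(H)$.
> 3. Draw $Y\sim G(\psi_S;\theta,KS)$ by Prop. 4.
> 4. With probability $e^{-g_S(Y)}$, output $X\sim p_Y$. Otherwise return to step 1.

### 3.5 Finite Reward Populations

We now return to Eq. 1 and count the distinct entries $l_{i,n}$ that are read. Suppose that the entries of arm $i$ lie in a known interval of length $\sigma_i/N$, with $\sigma_i\ge1$. No arm can cost more than $N$, so define
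$$
c_N(S)=\sum_i\min(N,\sigma_i^2S_i),\qquad \mathcal C_N(h)=\inf\{c_N(S):S\text{ is a proxy for }p_h\}.
$$

**Corollary 6.** *(a) For every $N$ and $\rho\in(0,1]$ there is a sampler that is exact on every such population and whose expected number of reads is at most*
$$
O(\Lambda_d)\Big(\sup_{\|h-\theta\|_\infty\le\rho}\mathcal C_N(h)+\rho^{-2}c_N(\mathbf 1)\Big).
$$
*(b) Fix the model and let $\sigma_i=\sigma$ for all $i$. If $\sigma$ is large enough and $N\ge d\sigma^2$, every exact sampler needs $\Omega(\mathcal C^*)$ expected reads on some population. The implied constant is absolute.*

Part (a) uses no central limit approximation, because bounded rewards can be converted into exactly normal ones. The proof is in Appx. A.6.

## 4. Related Work

The racing sampler of Chen and Ghahramani (2016) extends the approximate Metropolis-Hastings tests of Korattikara et al. (2014) and Bardenet et al. (2014). For $D$ states whose log-weights have range $\lambda$, Dughmi et al. (2017) obtain an exact sample from $O(\lambda^4D^2\log(\lambda D))$ rewards. De Sa et al. (2018) and Zhang and De Sa (2019) give unbiased Gibbs updates with batches quadratic in a bound on the energy. Zhang et al. (2020) and Johndrow et al. (2020) prove lower bounds for classes of subsampling chains. F. Chen et al. (2026) obtain high-accuracy samplers from stochastic queries for log-concave and related continuous targets. To our knowledge, no earlier result characterizes the cost for each discrete model over all adaptive samplers.

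Pedramfar and Ravanbakhsh (2025) study the regret of repeated softmax sampling. J. Zhang (2026) studies exact sampling when a query reveals a whole weight, and also notes that a Gumbel race demands more than sampling does.

The quantity $\mathcal C(\theta)$ is the analogue for sampling of the characteristic time of Garivier and Kaufmann (2016). For identifying the best set in a family $\mathcal X$, L. Chen et al. (2017) approach the corresponding bound with an extra factor $\log|\mathcal X|$, and show that this factor is needed pointwise. Our guarantee concerns a neighbourhood, and its proof takes no union bound over states.

Several of our tools are known. Eq. 4 is the Hubbard–Stratonovich transform that underlies stochastic localization (Eldan, 2013; Bauerschmidt and Bodineau, 2019). Eldan and Shamir (2022) study measures on the cube for which one multiple of $\mathbf 1$ is a proxy at every parameter. Eq. 5 is a regularization of the type introduced by Lasry and Lions (1986). The weight $e^{\varphi(y)-\varphi(y')}$ on an independent pair appears in Gopi et al. (2022) and Vence-Nogueira (2026). There the base measure is known and $\varphi$ is queried, while here $\varphi$ is known and the mean is not. Klartag and Lehec (2025) couple the localizations of nearby tilts for a different purpose. The form of $\Lambda_d$ comes from balancing the rounds of a bootstrap, as in Yuansi Chen (2021).

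## 5. Examples

In this section all arms have noise level $\sigma$. Theorem 2 turns a concentration inequality for the model into a sampler. For instance, take $f_0=1$ on the bases of a matroid, such as the spanning trees of a graph. The generating polynomial is log-concave (Anari et al., 2018), which gives $\nabla^2\psi\preceq I$. Hence $\mathbf 1$ is always a proxy, and $\sigma^2d^{1+o(1)}$ pulls suffice.

### 5.1 Chain-Structured Random Fields

Let $x=(x_0,\dots,x_L)$ be a sequence of labels from $\{1,\dots,q\}$, with $q\ge2$. Take $f_0=1$ and the $d=Lq^2$ features $\mathbb 1[x_{t-1}=a,\ x_t=b]$.

**Proposition 7.** *In this model $\mathcal C^*\le2\sigma^2(Lq^2+L^2q)$. Every sampler whose total variation error is at most $1/10$ for all $\theta$ satisfies*
$$
\sup_\theta\sum_in_i(\theta)=\Omega\Big(\frac{\sigma^2(Lq^2+L^2q)}{\log^2d}\Big),\qquad \sum_i\sup_\theta n_i(\theta)=\Omega(\sigma^2L^2q^2).
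$$

The proof is in Appx. A.7. In this model Alg. 1 is therefore almost minimax even among approximate samplers. For $L=q$ it uses $\sigma^2d^{1+o(1)}$ pulls. Any allocation fixed in advance, such as a common batch size for all arms, needs $\Omega(\sigma^2d^{4/3})$.

### 5.2 A Model with Two Phases

The second example shows that Prop. 1 cannot be attained at all parameters simultaneously (Appx. A.8).

**Proposition 8.** *Let $\sigma=1$. For every large even $d$ there are a model and a prior on $\theta$ such that $\mathbb E\,\mathcal C(\theta)=O(d)$, while every exact sampler has $\mathbb E\sum_in_i(\theta)=\Omega(d^{4/3})$.*

## 6. Discussion

We have shown that diagonal sub-Gaussian proxies determine the minimax bandit cost of exact sampling, up to $d^{o(1)}$, in every log-linear model with binary features. Finding this cost for a new model thus reduces to a question about concentration.

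The result is information-theoretic. Alg. 1 has large constants and evaluates the partition function and its envelope, so it is not a practical procedure. An efficient version for tractable models would be valuable.

Three further questions remain. We do not know whether $\Lambda_d$ can be made polylogarithmic. Our general lower bound concerns exact samplers, and a fixed total variation error may allow a smaller cost in some models. For finite populations, the matching lower bound covers only large $\sigma$ and $N\ge d\sigma^2$.

## References

- Anari, N., Oveis Gharan, S., and Vinzant, C. Log-concave polynomials, entropy, and a deterministic approximation algorithm for counting bases of matroids. *FOCS*, 2018.
- Bardenet, R., Doucet, A., and Holmes, C. Towards scaling up Markov chain Monte Carlo: an adaptive subsampling approach. *ICML*, 2014.
- Bauerschmidt, R. and Bodineau, T. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*, 2019.
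- Bobkov, S. and Ledoux, M. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *GAFA*, 2000.
- Chen, F., Chewi, S., Daskalakis, C., and Rakhlin, A. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.
- Chen, L., Gupta, A., Li, J., Qiao, M., and Wang, R. Nearly optimal sampling algorithms for combinatorial pure exploration. *COLT*, 2017.
- Chen, Yuansi. An almost constant lower bound of the isoperimetric coefficient in the KLS conjecture. *GAFA*, 2021.
- Chen, Yutian and Ghahramani, Z. Scalable discrete sampling as a multi-armed bandit problem. *ICML*, 2016.
- De Sa, C., Chen, V., and Wong, W. Minibatch Gibbs sampling on large graphical models. *ICML*, 2018.
- Dughmi, S., Hartline, J., Kleinberg, R., and Niazadeh, R. Bernoulli factories and black-box reductions in mechanism design. *STOC*, 2017.
- Eldan, R. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.
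- Eldan, R. and Shamir, O. Log concavity and concentration of Lipschitz functions on the Boolean hypercube. *J. Funct. Anal.*, 2022.
- Garivier, A. and Kaufmann, E. Optimal best arm identification with fixed confidence. *COLT*, 2016.
- Gopi, S., Lee, Y. T., and Liu, D. Private convex optimization via exponential mechanism. *COLT*, 2022.
- Johndrow, J., Pillai, N., and Smith, A. No free lunch for approximate MCMC. arXiv:2010.12514, 2020.
- Kaufmann, E., Cappé, O., and Garivier, A. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
- Klartag, B. and Lehec, J. Thin-shell bounds via parallel coupling. Preprint, 2025.
- Korattikara, A., Chen, Y., and Welling, M. Austerity in MCMC land: cutting the Metropolis-Hastings budget. *ICML*, 2014.
- Lasry, J.-M. and Lions, P.-L. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 1986.
- O'Donnell, R. and Servedio, R. Learning monotone decision trees in polynomial time. *SIAM J. Comput.*, 2007.
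- Pedramfar, M. and Ravanbakhsh, S. Multi-armed sampling problem and the end of exploration. arXiv:2507.10797, 2025.
- Vence-Nogueira, R. The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381, 2026.
- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Zhang, J. The round complexity of exact sampling with interval weights. arXiv:2612.22215, 2026.
- Zhang, R., Cooper, A. F., and De Sa, C. Asymptotically optimal exact minibatch Metropolis-Hastings. *NeurIPS*, 2020.
- Zhang, R. and De Sa, C. Poisson-minibatching for Gibbs sampling with convergence rate guarantees. *NeurIPS*, 2019.

## A. Proofs

We use three standard facts about strongly log-concave measures (see Bobkov and Ledoux, 2000). Let $Q=G(\varphi;h,T)$, where $\varphi$ is $S$-smooth and $S\le T/2$. Let $W_T$ be the quadratic Wasserstein distance for $|\cdot|_T$.

**(F1) Transport and log-Sobolev inequalities.** For every $P$, $W_T(P,Q)^2\le4\,\mathrm{KL}(P\|Q)$. If $\log(dP/dQ)$ is Lipschitz, then $\mathrm{KL}(P\|Q)\le\mathbb E_P|\nabla\log(dP/dQ)|_{1/T}^2$.

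**(F2) Concentration.** If $F$ is $\ell$-Lipschitz for $|\cdot|_T$, then $\mathbb E_Qe^{t(F-\mathbb E_QF)}\le e^{t^2\ell^2}$ for all $t$. Hence $Q(|F-\mathbb E_QF|>u)\le2e^{-u^2/(4\ell^2)}$.

**(F3) Brascamp–Lieb inequality.** The covariance of $Q$ is at most $\mathrm{diag}(1/(T-S))$.

### A.1 Proof of Prop. 1

The chain rule for adaptive observations and data processing (Kaufmann et al., 2016) give, for any sampler,
$$
\mathrm{KL}(\hat p_\theta\|\hat p_{\theta+v})\le\mathrm{KL}(\text{transcript at }\theta\,\|\,\text{transcript at }\theta+v)=\sum_i\frac{n_i(\theta)v_i^2}{2\sigma_i^2}. \tag{7}
$$
For an exact sampler the left side is $D_\theta(v)$. So the vector $(n_i(\theta)/\sigma_i^2)_i$, if finite, is a proxy for $p_\theta$. ∎

### A.2 Proof of Prop. 3

(a) For each $V$, the expectation in Eq. 5 is convex in $h$ and $\frac12$-Lipschitz in each coordinate. The supremum inherits both properties. Taking $V=0$ gives $g_S\ge0$. The inequality $\frac12|v_i|-\frac12v_i^2\le\frac18$ gives $g_S\le d/8$. Since $\mathbb EV=0$,
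$$
\tfrac12|h|_S^2-\psi_S(h)=\inf_V\mathbb E\big[\tfrac12|h+V|_S^2-\psi(h+V)\big].
$$
The right side is the convex hull of $\frac12|\cdot|_S^2-\psi$, so it is convex.

(b) Smoothness gives
$$\psi(h+v)\le\psi_S(h+v)\le\psi_S(h)+\langle\nabla\psi_S(h),v\rangle+\tfrac12|v|_S^2 .$$
Therefore
$$
0\le D_h(v)\le g_S(h)+\langle\nabla g_S(h),v\rangle+\tfrac12|v|_S^2 .
$$
Minimizing the right side over $v$ yields $|\nabla g_S|_{1/S}^2\le2g_S$. Substituting this back gives the bound on $D_h$. It also shows that $\sqrt{2g_S+\eta}$ is 1-Lipschitz for every $\eta>0$. Let $\eta\to0$.

(c) An accepted $Y$ has law $G(\psi;\theta,KS)$, so $X\sim p_\theta$ by Eq. 4. The bound on the acceptance probability is Jensen's inequality. ∎

### A.3 Proof of Prop. 4

Averaging $\lceil\sigma_i^2T_i\rceil\le2\sigma_i^2T_i$ pulls and adding independent noise gives a draw from $\mathcal N(\theta_i,1/T_i)$. Rescale coordinate $i$ by $\sqrt{T_i}$. We can now draw from $\mathcal N(\mu,I)$ with $\mu$ unknown, and we want a draw from $G(\varphi;\mu,\mathbf 1)$.

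Call a function *$\ell$-flat* if it is $\ell$-Lipschitz and its gradient is $(1/K)$-Lipschitz, both for the Euclidean norm. The second condition is equivalent to convexity of both $\frac1{2K}|\cdot|^2+\varphi$ and $\frac1{2K}|\cdot|^2-\varphi$. The rescaled $\varphi$ is $\sqrt d$-flat.

**Flattening.** Let $\varphi$ be $\ell$-flat, and define
$$
u(y,w)=\varphi\Big(\frac{y+w}{\sqrt2}\Big)-\varphi\Big(\frac{y-w}{\sqrt2}\Big),\qquad \varphi^+(y)=\log\mathbb E_{W\sim\mathcal N(0,I)}e^{u(y,W)} .
$$
Suppose that $Y\sim G(\varphi^+;\sqrt2\mu,\mathbf 1)$. Draw $W\sim G(u(Y,\cdot);0,\mathbf 1)$, which needs no pulls. The joint density of $(Y,W)$ is proportional to $\exp(u(y,w)-\frac12|y-\sqrt2\mu|^2-\frac12|w|^2)$. It factorizes in the coordinates $(y\pm w)/\sqrt2$, and so $(Y+W)/\sqrt2\sim G(\varphi;\mu,\mathbf 1)$. One draw from $\mathcal N(\sqrt2\mu,I)$ costs two draws from $\mathcal N(\mu,I)$.

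We claim that $\varphi^+$ is $(4\ell/K)$-flat. The change of coordinates is orthogonal, so $\nabla u$ is $(1/K)$-Lipschitz in $(y,w)$. Hölder's inequality then shows that $\varphi^++\frac1{2K}|\cdot|^2$ is convex. The function $u(y,w)-\frac1{2K}|y|^2-\frac12|w|^2$ is jointly concave. Marginals of log-concave functions are log-concave, so $\varphi^+-\frac1{2K}|\cdot|^2$ is concave.

Next, $\nabla\varphi^+(y)$ is the mean of $\nabla_yu(y,\cdot)$ under $G(u(y,\cdot);0,\mathbf 1)$. This integrand is odd in $w$, so it has mean zero under $\mathcal N(0,I)$. It is also $(1/K)$-Lipschitz. Since $|\nabla_wu|\le\sqrt2\ell$, (F1) bounds the Wasserstein distance between the two measures by $2\sqrt2\ell$. Hence $|\nabla\varphi^+|\le4\ell/K$, which proves the claim.

After $J$ steps the tilt is $d^{-1/2}$-flat, and each Gaussian draw costs $2^J$ original draws.

**The flat case.** Let $\varphi$ be $\ell$-Lipschitz with $\ell=d^{-1/2}$. Use three draws to obtain independent $Y_0\sim\mathcal N(\mu,I)$ and $\bar Y\sim\mathcal N(\mu,I/2)$. Generate $W$ with density proportional to $e^{\sqrt2\ell|w|-|w|^2/2}$. Set $Y_1=\bar Y+W/\sqrt2$ and $Y_2=\bar Y-W/\sqrt2$, and accept $Y_1$ with probability
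$$
\exp\big(\varphi(Y_1)-\varphi(Y_0)-\ell|Y_1-Y_2|-\ell|Y_2-Y_0|\big)\le1 .
$$
Relative to three independent $\mathcal N(\mu,I)$ vectors, the accepted triple has density proportional to $e^{\varphi(y_1)}\cdot e^{-\varphi(y_0)-\ell|y_2-y_0|}$. Hence an accepted $Y_1$ has the required law.

The acceptance probability is the Gaussian mean of this product divided by $\mathbb E_{\mathcal N(0,I)}e^{\sqrt2\ell|W|}$. The numerator is at least $e^{-\ell\sqrt{2d}}$ by Jensen's inequality. The denominator is at most $e^{\ell\sqrt{2d}+2\ell^2}$ by (F2). The ratio exceeds $e^{-5}$, so $O(1)$ trials suffice in expectation. ∎

### A.4 Proof of Prop. 5

We first work at a fixed point $h$.

**Lemma 9.** *Let $S\geq\mathbf 1$ and $R\ge MKS$. Let $Y\sim G(\psi_S;h,U)$, and put $B=B_{S,R}(h)$ and $\bar r=\bar r(h)=(\mathbb E\,r_S(Y)^2)^{1/2}$. Then*

*(a) $r_{S'}(h)^2\le\bar r^2/K$ whenever $S'\ge9S+21KB$;*

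*(b) $|\nabla\Psi_{S,R}(h)-\nabla\psi(h)|_{1/S}\le6\bar r$.*

*Proof.* **Step 1: a pointwise bound.** Fix $y$ and $u$, and let $a=\nabla\psi(y+u)-\nabla\psi(y)$. The function $D_y$ is convex and nonnegative, with gradient $a$ at $u$. Since $A(y)$ is a proxy for $p_y$, every $v$ satisfies
$$
\langle a,v\rangle\le D_y(u+v)\le\tfrac12D_y(2u)+\tfrac12D_y(2v)\le\tfrac12D_y(2u)+|v|_{A(y)}^2 .
$$
Taking $v=a/(2A(y))$ and using Prop. 3(b) gives
$$|a|_{1/A(y)}^2\le2D_y(2u)\le(r_S(y)+2|u|_S)^2 .$$
Writing $\psi=\psi_S-g_S$, we also have
$$|a|_{1/S}\le|u|_S+r_S(y)+r_S(y+u)\le2r_S(y)+2|u|_S .$$
Since $1/(A\wedge S)\le 1/A+1/S$, these bounds imply
$$
|\nabla\psi(y+u)-\nabla\psi(y)|_{1/(A(y)\wedge S)}\le3\big(r_S(y)+|u|_S\big). \tag{8}
$$

**Step 2: a coupling.** Fix $w\in\mathbb R^d$, and couple $Y'\sim G(\psi;h+w,U)$ with $Y$ optimally for $W_U$. Let $\omega^2=\mathbb E|Y'-Y|_S^2$. The logarithm of the density ratio of $Y'$ to $Y$ has gradient $Uw-\nabla g_S$. By (F1), Prop. 3(b) and $KS\le U\le2KS$,
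$$
\omega\le\frac{2}{\sqrt K}\Big(|w|_U+\frac{(\mathbb E\,r_S(Y')^2)^{1/2}}{\sqrt K}\Big)\le2\sqrt2\,|w|_S+\frac2K(\bar r+\omega).
$$
Hence $\omega\le3|w|_S+\bar r/2$.

**Step 3: averaging.** Let $b=\mathbb E\nabla\psi(Y)$, which does not depend on $w$. Put $a=\nabla\psi(Y')-\nabla\psi(Y)$. Eq. 4 gives $\mathbb Ea=\nabla\psi(h+w)-b$. By Cauchy–Schwarz,
$$(\mathbb Ea_i)^2\le B_i\,\mathbb E\frac{a_i^2}{A_i(Y)\wedge S_i}.$$
Summing over $i$ and applying Eq. 8, we obtain for every $w$
$$
|\nabla\psi(h+w)-b|_{1/B}\le3(\bar r+\omega)\le\tfrac92\bar r+9|w|_S . \tag{9}
$$
Integrate along $w=tv$, $0\le t\le1$, and use $B\le S$:
$$
\psi(h+v)-\psi(h)-\langle b,v\rangle\le\tfrac92|v|_B(\bar r+|v|_S)\le\frac{\bar r^2}{2K}+\frac{81K}{8}|v|_B^2+\tfrac92|v|_S^2\le\frac{\bar r^2}{2K}+\tfrac12|v|_{S'}^2 .
$$
Averaging over a mean-zero $V$ in Eq. 5 gives $g_{S'}(h)\le\bar r^2/(2K)$, which is (a).

For (b), note that $\nabla\Psi_{S,R}(h)=\mathbb E\nabla\psi_S(Y)=b+\mathbb E\nabla g_S(Y)$. Combine Eq. 9 at $w=0$ with $B\le S$ and Prop. 3(b). ∎

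We now prove the proposition.

**Smoothness.** Convexity and the bound on the partial derivatives pass from $\psi_S$ to $\Psi_{S,R}$. Viewing $U$ and $S$ as diagonal matrices, (F3) gives
$$\nabla^2\Psi_{S,R}(h)=U\,\mathrm{Cov}(Y)\,U-U\preceq US(U-S)^{-1}\preceq2S .$$

**Means.** Take any $R\ge MKS$, and write $P_R=G(\Psi_{S,R};\theta,R)$. Draw $H\sim P_R$ and then $Y\sim G(\psi_S;H,U)$. The joint density is proportional to $\exp(\psi_S(y)-\frac12|y-h|_U^2-\frac12|h-\theta|_R^2)$. Since $1/U+1/R=1/(KS)$, the law of $Y$ is $Q_S$. Consequently,
$$
\mathbb E_{P_R}B_{S,R}=\bar B:=\mathbb E_{Q_S}[A\wedge S],\qquad \mathbb E_{P_R}\bar r^2=\Gamma(S)^2 . \tag{10}
$$
Neither mean depends on $R$.

**Concentration.** Fix $i$, and let $F(h)=\log B_{S,R}(h)_i$. Let $\nu=G(\psi_S;h,U)$, and let $\nu'$ be $\nu$ reweighted by $A_i\wedge S_i$. This weight lies in $[1,d]$, so $\mathrm{KL}(\nu'\|\nu)\le\log d$. Differentiation gives $\nabla F(h)=U(\mathbb E_{\nu'}Y-\mathbb E_\nu Y)$. By (F1),
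$$|\nabla F(h)|_{1/U}\le W_U(\nu',\nu)\le2\sqrt{\log d}.$$
Since $U\le2R/M$, the function $F$ is $\ell$-Lipschitz for $|\cdot|_R$ with $\ell^2=8\log d/M=1/(50\log d)$.

Apply (F2) to $P_R$. It gives $0\le\log\bar B_i-\mathbb EF\le\ell^2\le\frac12$ and $P_R(|F-\mathbb EF|>\frac12)\le2d^{-3}$. A union bound over the arms yields, for every $R\ge MKS$,
$$
P_R\big(e^{-1}\bar B\le B_{S,R}\le e\bar B\big)\ge1-1/d . \tag{11}
$$

**Contraction.** Let $\hat B$ be the vector used in the update, so that $S'=MS+160K\hat B$. By Eq. 11, $\hat B\ge\bar B/e$ with probability at least $1-1/d$. Fix such an outcome.

For the analysis, now take $R=KS'$, which is at least $MKS$. By Eq. 11 again, $B_{S,R}(h)\le e^2\hat B$ outside a set of $P_R$-measure at most $1/d$. Since $21e^2<160$ and $M\geq 9$, Lemma 9(a) applies outside that set. On the set itself we use $r_{S'}^2\le d/4$. With Eq. 10,
$$
\beta:=(\mathbb E_{P_R}r_{S'}^2)^{1/2}\le\frac{\Gamma(S)}{\sqrt K}+\frac12 .
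$$

It remains to pass from $P_R$ to $Q_{S'}=G(\psi_{S'};\theta,R)$. The logarithm of their density ratio has gradient $(\nabla\Psi_{S,R}-\nabla\psi)-\nabla g_{S'}$. By Lemma 9(b) and $S'\ge MS$, its $|\cdot|_{1/S'}$ norm is at most $6\bar r/\sqrt M+r_{S'}$. So (F1) gives
$$
W_{S'}(P_R,Q_{S'})\le\frac2K\Big(\frac{6\Gamma(S)}{\sqrt M}+\beta\Big).
$$
As $r_{S'}$ is 1-Lipschitz for $|\cdot|_{S'}$,
$$
\Gamma(S')\le\beta+W_{S'}(P_R,Q_{S'})\le\frac{2\Gamma(S)}{\sqrt K}+\frac23 .
$$
The other outcomes of $\hat B$ contribute at most $\frac1d\cdot\frac{\sqrt d}2<\frac13$ to $\mathbb E\,\Gamma(S')$. ∎

### A.5 Proof of Theorem 2

We use the cost $c_N$ of Sec. 3.5 so that the argument also covers Cor. 6. The theorem is the case $N=\infty$.

**The choice of $A$.** The proxies for $p_h$ in $[1,d]^d$ form a nonempty compact set, and the set of pairs $(h,S)$ with $S$ such a proxy is closed. Let $A(h)$ be the lexicographically first minimizer of $c_N$ among them. This choice is measurable.

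If $S$ is a proxy, so is $2S\wedge d\mathbf 1$. Indeed, write $v=v'+v''$, with $v'$ supported on $\{i:2S_i\le d\}$ and $v''$ on its complement. Convexity and Hoeffding's lemma give
$$D_h(v)\le\tfrac12D_h(2v')+\tfrac12D_h(2v'')\le|v'|_S^2+\tfrac d4|v''|^2 .$$
Raising the entries below 1 up to 1 then shows that
$$
c_N(A(h))\le2\,\mathcal C_N(h)+c_N(\mathbf 1). \tag{12}
$$

**Exactness and the number of attempts.** Call one pass through steps 1–4 an attempt, and let $S^{(0)},\dots,S^{(J)}$ be its allocations. Prop. 4 applies in step 2 because $2S\le R/K$, and in step 3 by Prop. 3(a). Since $\Gamma(S^{(0)})\le\sqrt d/2$, Prop. 5 gives
$$
\mathbb E\,\Gamma(S^{(J)})\le(4/K)^{J/2}\frac{\sqrt d}{2}+\frac1{1-2/\sqrt K}\le2 .
$$
Thus $\Gamma(S^{(J)})\le4$ with probability at least $\frac12$. By Prop. 3(c), an attempt succeeds with probability at least $e^{-8}/2$. Given success and any value of $S^{(J)}$, the output has law $p_\theta$. The attempts are independent and identically distributed, so Alg. 1 is exact. By Wald's identity, its expected cost is at most $2e^8$ times that of one attempt.

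**The cost of an attempt.** Put
$$\mathcal B=\sup_{\|h-\theta\|_\infty\le\rho}\mathcal C_N(h)+\rho^{-2}c_N(\mathbf 1).$$
Every allocation satisfies $S\ge\rho^{-2}\mathbf 1$. For $Y\sim Q_S$, integration by parts gives $KS_i(\mathbb EY_i-\theta_i)=\mathbb E\,\partial_i\psi_S(Y)$, so $|\mathbb EY_i-\theta_i|\le\rho/2$. By (F2),
$$Q_S(\|Y-\theta\|_\infty>\rho)\le2de^{-K/16}\le1/d .$$
Using Eq. 12 inside the neighbourhood and $c_N(A)\le d\,c_N(\mathbf 1)$ outside it, we get $\mathbb E_{Q_S}c_N(A)\le2\mathcal B$.

Consider one update. If $\sigma_i^2S_i\ge N$, the $i$th term of $c_N$ does not change. Otherwise $\sigma_i^2(A_i\wedge S_i)\le\min(N,\sigma_i^2A_i)$. The first identity of Prop. 5 therefore gives
$$
\mathbb E[c_N(S')\mid S]\le Mc_N(S)+160K\,\mathbb E_{Q_S}c_N(A)\le Mc_N(S)+320K\mathcal B .
$$
As $c_N(S^{(0)})\le\mathcal B$, we have $\mathbb E\,c_N(S^{(j)})=O(M^jK\mathcal B)$.

Given $S^{(j)}$, the draw made with it pulls arm $i$ an expected $O(2^JMK\sigma_i^2S_i^{(j)})$ times. If each arm is charged at most $N$, the expected charge is $O(2^JMK)\,c_N(S^{(j)})$. Summing over $j\le J$ gives $O(2^JM^{J+1}K^2)\,\mathcal B$. The logarithm of this factor is $O(J\log M)=O(\sqrt{\log d\log\log d})$. This proves Eq. 2.

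For Eq. 3 we need a lower bound that is also used in Appx. A.7.

**Lemma 10.** *Let $S$ be a proxy for $p_h$, or let $S_i=n_i(h)/\sigma_i^2$ for a sampler whose total variation error is always at most $1/10$. Let $F$ be a nonempty set of arms. Suppose that, under $p_h$, the features in $F$ are all 1 with probability at least $1/m$ and all 0 with probability at least $0.45$, or that this holds with 0 and 1 exchanged. Then*
$$\sum_{i\in F}S_i\ge\frac{|F|^2}{10\log^2(20m)} .$$

*Proof.* By symmetry consider the first case. Let $v_i=\log(20m)/|F|$ on $F$ and $v_i=0$ elsewhere. Under $p_{h+v}$ the features in $F$ are all 0 with probability at most $1/20$. Hence $p_h$ and $p_{h+v}$ are at total variation distance at least $2/5$, and the outputs of the sampler are at distance at least $1/5$. Pinsker's inequality, together with the proxy condition or Eq. 7, gives $|v|_S^2\ge4/25>1/10$. ∎

List $2d$ states so that each feature takes both values on the list. Mix the uniform distribution on the list equally with the uniform distribution on $\mathcal X$. The mean of $\phi$ under this mixture lies in the relative interior of the convex hull of $\phi(\mathcal X)$, so it equals $\mathbb E_{p_h}\phi$ for some $h$. All its coordinates lie in $[\frac1{4d},1-\frac1{4d}]$. Applying Lemma 10 to single arms at this $h$ gives
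$$
\sum_i\sigma_i^2S_i\ge\frac{\sum_i\sigma_i^2}{10\log^2(80d)} . \tag{13}
$$
In particular $\sum_i\sigma_i^2=O(\log^2d)\,\mathcal C^*$. Eq. 3 now follows from Prop. 1 and Eq. 2 with $\rho=1$, after enlarging $c_0$. ∎

### A.6 Proof of Cor. 6

(a) Rescale the entries of arm $i$ to $[0,1]$, and let $\mu$ be their mean. One uniformly chosen entry yields a coin with bias $\mu$. Propose $y\in\mathbb R$ with density proportional to $e^{-y^2/2+\max(y,0)}$, and flip a Poisson$(|y|)$ number of coins. Accept if $y\ge0$ and all coins are heads, or if $y<0$ and all are tails.

Given $y$, the acceptance probability is $e^{y\mu-\max(y,0)}$. An accepted $y$ is therefore exactly $\mathcal N(\mu,1)$. A trial succeeds with probability at least $1/(\frac12+\sqrt e)$ and uses $O(1)$ coins on average. Undoing the rescaling and multiplying by $N$ gives an $\mathcal N(\theta_i,\sigma_i^2)$ reward.

Run Alg. 1 on these rewards, with $A$ minimizing $c_N$, and store every entry that is read. Each arm is then charged at most $N$, and the bound of Appx. A.5 applies.

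(b) Choose $h$ with $\mathcal C(h)\ge\mathcal C^*/2$. This choice does not depend on $\sigma$, so we may assume $\sigma\ge4\|h\|_\infty$. Let the entries be independent and equal to $\pm\sigma/(2N)$, with probability $\frac12+h_i/\sigma$ of a plus sign in arm $i$. The resulting parameter $\Theta$ has mean $h$. An exact sampler has averaged output law $\bar p_h=\mathbb E\,p_\Theta$. Let $n_i$ be its averaged number of reads of arm $i$.

Convexity of $\psi$ and Hoeffding's lemma give
$$
\bar p_h(x)\le p_h(x)\,\mathbb E\,e^{\langle\Theta-h,\ z(x)-\nabla\psi(h)\rangle}\le p_h(x)\,e^{d\sigma^2/(8N)}\le e^{1/8}p_h(x).
$$
The same holds at $h+v$ when $\|v\|_\infty\le\sigma/8$. For such $v$, all sign probabilities lie in $[\frac18,\frac78]$, so each new read of arm $i$ adds at most $10v_i^2/\sigma^2$ to the divergence between transcripts. With $b=\mathbb E_{\bar p_h}z$,
$$
\psi(h+v)-\psi(h)-\langle b,v\rangle\le\mathrm{KL}(\bar p_h\|p_{h+v})\le\tfrac18+\mathrm{KL}(\bar p_h\|\bar p_{h+v})\le\tfrac18+\frac{10}{\sigma^2}\sum_in_iv_i^2 .
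$$

For general $v$, set the coordinates with $|v_i|>\sigma/8$ to zero. The left side is 1-Lipschitz in each coordinate, so it changes by at most $8|v|^2/\sigma$. Hence, with $S_i=20n_i/\sigma^2+16/\sigma$,
$$\mathbb E_{p_h}e^{\langle v,z-b\rangle}\le e^{1/8+|v|_S^2/2}\quad\text{for all }v .$$
For $|v|_S=1$ this gives $\Pr(|\langle v,z-b\rangle|>t)\le3e^{-t^2/2}$. A variable with such tails, once centred, has a variance proxy bounded by an absolute constant (Vershynin, 2018, Prop. 2.5.2 and Lemma 2.6.8). So a constant multiple of $S$ is a proxy for $p_h$, and $\mathcal C^*=O(\sum_in_i+d\sigma)$. By Eq. 13, the term $d\sigma$ is negligible compared with $\mathcal C^*$ for large $\sigma$. ∎

### A.7 Proof of Prop. 7

**Upper bound.** Under $p_\theta$ the labels form a Markov chain, with marginals $\pi_t$ and transition matrices $P_t$. Let $m$ be the mean of $\phi$. Use primes for the corresponding quantities under $p_{\theta+v}$, and put $\kappa=\mathrm{KL}(p_{\theta+v}\|p_\theta)$. We show that
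$$S_{t,a,b}=2+2L\,P_t(a,b)$$
is a proxy for $p_\theta$. Its entries sum to $2(Lq^2+L^2q)$.

Write
$$
m'_{t,a,b}-m_{t,a,b}=\pi'_{t-1}(a)\big(P'_t(a,b)-P_t(a,b)\big)+\big(\pi'_{t-1}(a)-\pi_{t-1}(a)\big)P_t(a,b).
$$
The inequality $(x+y)^2/(\alpha+\beta)\le x^2/\alpha+y^2/\beta$ gives
$$
|m'-m|_{1/S}^2\le\frac12\sum_{t,a}\pi'_{t-1}(a)\,\|P'_t(a,\cdot)-P_t(a,\cdot)\|_2^2+\frac1{2L}\sum_{t=1}^L\|\pi'_{t-1}-\pi_{t-1}\|_2^2 .
$$
The first term is at most $\kappa$ by Pinsker's inequality and the chain rule. The second is at most $\kappa$ by Pinsker's inequality and data processing. Hence
$$D_\theta(v)=\langle v,m'-m\rangle-\kappa\le|v|_S\sqrt{2\kappa}-\kappa\le\tfrac12|v|_S^2 .$$

**Lower bounds.** Eq. 13 gives a worst-case cost of $\Omega(\sigma^2Lq^2/\log^2d)$.

Next let $h_{t,a,b}$ be zero for $a=b$ and very negative otherwise. Then $p_h$ is arbitrarily close to uniform on the $q$ constant sequences. Apply Lemma 10 with $m=2q$ to the $L$ active features of each of these sequences. The sets are disjoint, so the cost at $h$ is $\Omega(\sigma^2L^2q/\log^2d)$.

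Finally, for any sequence $x$, choose $x'$ that differs from it at every position. Let $h$ be zero on the transitions of $x$ and $x'$ and very negative elsewhere. Then $p_h$ is arbitrarily close to uniform on $\{x,x'\}$. Lemma 10 with $m=3$ gives
$$\sum_i\phi_i(x)\sup_\theta n_i(\theta)=\Omega(\sigma^2L^2).$$
Average this over a uniform $x$, for which $\mathbb E\phi_i(x)=q^{-2}$. ∎

### A.8 Proof of Prop. 8

Let $d=2k$, and group the features into $k$ pairs. Put $\epsilon=a^2=k^{-1/3}$ and $s=k\epsilon$. Phase $+$ consists of the $2^k$ binary vectors that agree within every pair, each with $f_0=2^{-k}(\cosh a)^{-s}$. Phase $-$ consists of those that disagree within every pair, each with $f_0=2^{-k}$. Up to additive constants, the log-partition functions of the two phases are
$$\psi_\pm(h)=\sum_j\log\cosh\frac{h_{2j-1}\pm h_{2j}}{2}.$$
For the prior, take independent $I_j\sim\mathrm{Bernoulli}(\epsilon)$ and set $\theta_{2j-1}=\theta_{2j}=aI_j$. Let $m=\sum_jI_j$.

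**The proxy.** Both $\psi_\pm$ have Hessian at most $I/2$. The vector $b=\nabla\psi_+(\theta)-\nabla\psi_-(\theta)$ satisfies $\|b\|_1\le ma$. Hoeffding's lemma for the phase variable gives
$$
D_\theta(v)\le\tfrac14|v|^2+\tfrac18\langle b,v\rangle^2\le\tfrac14|v|^2+\tfrac18\|b\|_1\sum_i|b_i|v_i^2 .
$$
Hence $\mathcal C(\theta)\le d/2+m^2a^2/4$, which has mean $O(d)$.

**The lower bound.** The argument is a noisy version of the decision-tree inequality of O'Donnell and Servedio (2007). Let $Z$ indicate that the output lies in phase $+$. By exactness, its log-odds given $\theta$ are $(m-s)\log\cosh a$. Since $\sqrt s\log\cosh a\to\frac12$, the central limit theorem gives $\mathbb E[Z(m-s)]=\Omega(\sqrt s)$.

Let $\hat I_j$ be the posterior mean of $I_j$ given the transcript, including the internal randomness of the sampler. The likelihood factorizes over the pairs, so the $I_j$ are independent given the transcript. Thus $\mathbb E\hat I_j\hat I_l=\mathbb EI_jI_l=\epsilon^2$ for $j\ne l$, and the $\hat I_j$ are uncorrelated. By Cauchy–Schwarz,
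$$
\mathbb E[Z(m-s)]=\mathbb E\Big[Z\sum_j(\hat I_j-\epsilon)\Big]\le\Big(\sum_j\mathrm{Var}\,\hat I_j\Big)^{1/2}.
$$

Let $\tau_j$ be the number of pulls in pair $j$, and let $P_0,P_1$ be the densities of the transcript given $I_j=0$ and $I_j=1$. For $\epsilon\le\frac12$,
$$
\mathrm{Var}\,\hat I_j\le\epsilon^2\!\int\frac{(P_1-P_0)^2}{(1-\epsilon)P_0+\epsilon P_1}\le2\epsilon\int\big(\sqrt{P_1}-\sqrt{P_0}\big)^2\le2\epsilon\,\mathrm{KL}(P_0\|P_1).
$$
By Eq. 7 and convexity of the divergence,
$$\mathrm{KL}(P_0\|P_1)\le\frac{a^2}2\,\mathbb E[\tau_j\mid I_j=0]\le a^2\,\mathbb E\tau_j .$$
Combining these bounds gives $\sum_j\mathbb E\tau_j=\Omega\big(s/(\epsilon a^2)\big)=\Omega(k^{4/3})$. ∎
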